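\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Repair Priority Lists for Distribution Networks\\ with an Unknown Number of Crews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

After a natural disaster, utilities commonly rank the damaged lines and send each free crew to the next line on the list. In a radial network, one list is known to keep the total weighted outage time within a factor of $2$ of the optimum, whatever the number of crews. We ask whether such a list still exists when the network has loops, and find that it need not. Consider a network with $k$ independent loops, at most $M$ crews, and repair times within a factor $\Delta$ of one another, and let $D=\min\{M,\Delta\}$. We prove that the worst-case ratio of the best list is
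\[
(1+o(1))\,\min\left\{k,\ \frac{\ln D}{\ln\ln D}\right\}.
\]
We then give a polynomial time algorithm that meets this bound up to a constant factor, even if the crews arrive at unknown times. Finally, we show that $2$ is not the right constant for radial networks. Every radial network has a list with ratio at most $1.996$ for all crew counts, and no guarantee below $(1+\sqrt3)/2$ is possible.

\section*{Keywords}

Distribution network restoration, Meshed networks, Priority list, Unknown number of crews, Simultaneous approximation, Component importance measure

\section{Introduction}

A severe storm or earthquake can damage far more lines than a utility is able to repair at once. The usual response is to work down a priority list \cite{arif}, and reliability engineers have designed importance measures from which such lists can be drawn \cite{fang}. The size of the workforce is often uncertain at that stage, since it depends on help from other regions. A ranking is therefore most useful if it depends only on the network and its damage.

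For radial networks, Tan et al.\ \cite{tan} showed that such a ranking exists. They take the optimal sequence for one crew, which is described by the $\rho$-factors of the lines, and use it as a priority list for $m$ crews. The resulting harm is at most $2-1/m$ times the optimum. The same bound holds in partially automated networks \cite{tan2}. The authors of \cite{tan} leave meshed networks and normally open switches for future work. We focus on the fact that their list does not depend on $m$, and ask \emph{how much must be lost by ranking the repairs without knowing the number of crews}. The loss turns out to be governed by the loops of the network. Asymptotically, each loop adds one to the best possible ratio, until a ceiling set by the range of crew counts or repair times is reached.

This question differs from two others in the literature. The first is how to compute a good schedule for a given workforce. With one crew and an arbitrary network, this is the $\mathcal{NP}$-hard network construction or expanding search problem \cite{averbakh,alpern}, for which Griesbach et al.\ \cite{griesbach} give a $(2e+\varepsilon)$-approximation. The loss studied here remains even with unlimited computing time. The second is scheduling for unknown machines. Stein and Zhong \cite{steinzhong} and Buchem et al.\ \cite{buchem} pack independent jobs into bags, which are assigned once the machines are revealed. Epstein et al.\ \cite{epstein} fix a sequence for a single machine of unknown varying speed. All of these works obtain constant ratios. We know of no earlier bounds for crew-independent lists in meshed networks, and of no uniform bound below $2$ in radial ones.

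Section 2 defines the price of a fixed list and bounds it from below. Section 3 proves matching upper bounds by merging single crew sequences, which gives the main result, Theorem~\ref{thm:main}. Section 4 presents the polynomial time algorithm. Section 5 returns to radial networks, and Section 6 concludes.

\section{Problem formulation}

We use the model of \cite{tan} without assuming radiality. Merge the sources and contract all intact lines, including those that can be put into service by closing a switch. What remains is a connected multigraph $G=(N,L)$ with a source $s$, in which all $n=|L|$ lines are damaged. It has $k=|L|-|N|+1$ independent loops. Line $l$ needs $p_l>0$ units of uninterrupted work by one crew, and the lines may be repaired in any order. We write $\Delta=p_{\max}/p_{\min}$. Node $v$ has weight $w_v\ge0$, with $w_s=0$ and $W=\sum_v w_v>0$.

The \emph{energization time} $E_v$ is the first time at which repaired lines connect $v$ to $s$. The \emph{harm} of a schedule is
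\begin{equation}
H=\sum_{v\in N}w_vE_v=\int_0^\infty U(t)\,dt,\qquad U(t):=w\{v:E_v>t\},
\end{equation}
where $w\{\cdot\}$ is the total weight of a set of nodes. Let $H^{m,*}$ be the least harm achievable with $m$ crews. Let $b_v$ be the minimum, over all paths from $s$ to $v$, of the longest repair time on the path, with $b_s=0$. Every schedule has $E_v\ge b_v$, so
\begin{equation}
H^{m,*}\ge H^{\infty,*}:=\sum_v w_vb_v.
\label{eq:inf}
\end{equation}
We will often use the following observation. In an $m$-crew schedule, the lines completed by time $t$ have total repair time at most $mt$, and none of them is longer than $t$.

\subsection{Priority lists}

A \emph{list} $\pi$ is an ordering of $L$. A crew that becomes free takes the first unassigned line of $\pi$. Let $H^m(\pi)$ be the resulting harm with $m$ crews. All crews are busy with earlier lines until line $l$ starts, so its start time satisfies Graham's bound \cite{graham}:
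\begin{equation}
S_l\le\frac1m\sum_{i\text{ before }l}p_i .
\label{eq:start}
\end{equation}
An \emph{instance} consists of a network and an upper bound $M$ on the number of crews. Its \emph{price} is
\begin{equation}
\Gamma:=\min_\pi\ \max_{1\le m\le M}\ \frac{H^m(\pi)}{H^{m,*}} .
\end{equation}
Crews beyond the first $n$ are never used, so we assume $M\le n$. For any one value of $m$, listing the lines by their start times in an optimal schedule gives ratio $1$. Thus $\Gamma$ measures only the cost of not knowing $m$.

\subsection{Lower bound analysis}

We construct a network in which each crew count calls for a different feeder to be repaired first. Fix integers $q\ge2$, $g\ge10$ and $c\ge1$, and set
\[
R=8qcg^2,\qquad M=R^{q-1},\qquad m_i=R^{i-1},\qquad t_i=M/m_i\qquad(1\le i\le q).
\]
There are $q$ classes of loads. Class $i$ consists of $c$ nodes of weight $g^i$.
\begin{itemize}
\item Every load is joined to $s$ by its own \emph{feeder}, a path of $M$ lines with repair time $1$ whose interior nodes have weight $0$.
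\item Every load of class $i\ge2$ is also joined to $s$ by a single \emph{tie line} with repair time $qct_i$.
\end{itemize}
The network has $k=(q-1)c$ loops, and each of $n$, $M$ and $\Delta$ is at most $R^q$. Working together, $m_i$ crews repair one feeder in time $t_i$. Put $Z_i=g^it_i\,c(c+1)/2$.

\begin{proposition}\label{prop:opt}
$H^{m_i,*}\le(1+5/g)\,Z_i$ for every $i$.
\end{proposition}

\begin{proof}
First let one crew repair the tie lines of classes $q,q-1,\dots,i+1$, in this order, while the other crews wait. Class $j>i$ is energized by time $qc^2\sum_{h\ge j}t_h\le2qc^2t_j$. The harm of these classes is at most
\[
2qc^3g^it_i\sum_{a\ge1}\Bigl(\frac gR\Bigr)^a\le\frac{4qc^3g}{R}\,g^it_i\le\frac{Z_i}{g}.
\]
This stage ends by time $2qc^2t_i/R=ct_i/(4g^2)$.

Next let all crews repair the feeders of classes $i,i-1,\dots,1$, one feeder at a time. The $r$-th load of class $i-a$ is energized by time $\bigl(c/(4g^2)+ac+r\bigr)t_i$. Summing over $r$ and $a$, the harm of these classes is at most
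\[
Z_i\sum_{a\ge0}g^{-a}\Bigl(1+2a+\frac1{2g^2}\Bigr)
=Z_i\Bigl(1+\frac{3g-1}{(g-1)^2}+\frac1{2g(g-1)}\Bigr)\le\Bigl(1+\frac4g\Bigr)Z_i,
\]
where the last step uses $g\ge10$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $c=1$, this instance has price at least $q/(1+5/g)$. Hence the supremum of the price over instances with $k\ge1$ loops is at least $k+1$. For any $c$ and any random choice of the list $\pi$, there is an $i$ such that
\[
\mathbb E\,H^{m_i}(\pi)\ge\frac{qc+1}{(c+1)(1+5/g)}\,H^{m_i,*}.
\]
\end{theorem}

\begin{proof}
Rank the feeders from $1$ to $qc$ by the position of their last line in $\pi$. Lines with equal repair times finish in list order. When the feeder of rank $r$ is complete, at least $rM$ unit lines are therefore complete, which takes $m_i$ crews at least $rt_i$ time units. A tie line of class $i$ takes $qct_i\ge rt_i$. So with $m_i$ crews, a class $i$ load whose feeder has rank $r$ is not energized before $rt_i$.

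Let $\Sigma_i$ be the sum of the ranks of the feeders of class $i$. We have shown that $H^{m_i}(\pi)\ge g^it_i\Sigma_i$. If $c=1$, some class has $\Sigma_i=q$. In general $\sum_i\Sigma_i=qc(qc+1)/2$, so some class has $\mathbb E\,\Sigma_i\ge c(qc+1)/2$. Both bounds now follow from Proposition~\ref{prop:opt}. Taking $c=1$, $q=k+1$ and $g\to\infty$ gives the claim about $k$ loops.
\end{proof}

The zero weights are not essential, since the price is continuous in the weights. Nor would it help to skip lines whose ends are already connected. At most one line per loop would be skipped, and the bounds would change by a factor of at most $1-1/M$.

\section{An algorithm for merging single crew sequences}

The conversion algorithm of \cite{tan} starts from one single crew sequence. We start from several and give each an equal share of the work. The difficulty is to choose so few sequences that the lower bound is matched.

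\begin{algorithm}[H]
\caption{Merging sequences of lines $\sigma_1,\dots,\sigma_q$ into one list}
\label{alg:merge}
\begin{algorithmic}
\STATE \textit{For each $\sigma_i$, compute the completion times of its lines when one crew follows it. Give each line a key equal to the smallest of its completion times. List the lines by increasing key.}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:merge}
Suppose line $l$ lies in a prefix of some $\sigma_i$ with total repair time at most $X$. When $m$ crews follow the merged list, $l$ starts by time $qX/m$.
\end{proposition}

\begin{proof}
Every line before $l$ has key at most $X$. Each sequence supplies keys at most $X$ to lines of total repair time at most $X$. Now apply eqn.~\eqref{eq:start}.
\end{proof}

\subsection{A bound in terms of crew counts and repair times}

Given a list $\sigma$ and a node $v\ne s$, consider the shortest prefix of $\sigma$ that connects $v$ to $s$. Let $X_v(\sigma)$ be its total repair time and $Y_v(\sigma)$ its longest repair time. Then $H^1(\sigma)=\sum_vw_vX_v(\sigma)$. Define $J(\sigma)=\sum_vw_vY_v(\sigma)$. The first inequality below was proved for radial networks in \cite{tan}.

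\begin{proposition}\label{prop:order}
For every $m$ there is a list $\lambda_m$ with $H^1(\lambda_m)\le mH^{m,*}$ and $J(\lambda_m)\le H^{m,*}$. In particular, $H^{m,*}\ge H^{1,*}/m$.
\end{proposition}

\begin{proof}
List the lines by completion time in an optimal $m$-crew schedule. Those completed by time $E_v$ form a prefix that connects $v$ to $s$. Hence $X_v\le mE_v$ and $Y_v\le E_v$.
\end{proof}

We sample the trade-off between $H^1$ and $J$ at geometrically spaced points. Goel and Post \cite{goel} use a similar device in network design with an unknown cost function.

\begin{theorem}\label{thm:range}
If $\min\{M,\Delta\}\le D$, then $\Gamma\le q+D^{1/q}$ for every integer $q\ge1$.
\end{theorem}

\begin{proof}
Let $h_m=\min\{H^{m,*},Wp_{\max}\}$. Then $J(\lambda_m)\le h_m$ and $h_M\le h_m\le h_1$ for $1\le m\le M$. Proposition~\ref{prop:order} gives $h_1\le Mh_M$. Since $h_M\ge Wp_{\min}$, we also have $h_1\le\Delta h_M$. Thus $h_1\le K^qh_M$, where $K=D^{1/q}$.

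For $i=1,\dots,q$, let $\sigma_i$ minimize $H^1(\sigma)$ among the lists with $J(\sigma)\le K^ih_M$. Such lists exist, since $\lambda_M$ is one. Let $\pi$ be the merge of $\sigma_1,\dots,\sigma_q$.

Given $m$, choose $i$ with $K^{i-1}h_M\le h_m\le K^ih_M$. Then $\lambda_m$ is a candidate for $\sigma_i$, so $H^1(\sigma_i)\le mH^{m,*}$. Also $J(\sigma_i)\le Kh_m\le KH^{m,*}$. By Proposition~\ref{prop:merge}, the list $\pi$ energizes $v$ by time $qX_v(\sigma_i)/m+Y_v(\sigma_i)$. Therefore
\[
H^m(\pi)\le\frac qm H^1(\sigma_i)+J(\sigma_i)\le(q+K)H^{m,*}.\qedhere
\]
\end{proof}

This proof makes no use of paths. It applies whenever the load that can be served is a nondecreasing function of the set of repaired lines, for example under line capacities. One only has to regard each load level $u\in(0,W]$ as a node, energized when the restored load reaches $u$.

\subsection{A bound in terms of the number of loops}
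\label{sec:loops}

Let $T$ be a minimum spanning tree of $G$ with respect to the repair times. Let $f_1,\dots,f_k$ be the other lines, in nondecreasing order of repair time. Define $G_i=T\cup\{f_1,\dots,f_i\}$ for $0\le i\le k$. For $\tau\ge0$, let $i(\tau)$ be the number of lines $f_j$ with repair time at most $\tau$.

\begin{proposition}\label{prop:bridge}
The network $G_{i(\tau)}$ contains every line with $p_l\le\tau$. On any simple path from $s$ to $v$ in $G_{i(\tau)}$, every line has $p_l\le\max\{\tau,b_v\}$.
\end{proposition}

\begin{proof}
The first claim holds by definition. Let $l$ be a line of the path with $p_l>\tau$. Then $l\in T$, and removing it from $T$ splits $N$ into two parts. Since $T$ is minimal, every line of $G$ between the parts has repair time at least $p_l$. So $l$ is the only line of $G_{i(\tau)}$ between them, and the path crosses exactly once. Hence $s$ and $v$ lie in different parts, which gives $b_v\ge p_l$.
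\end{proof}

\begin{algorithm}[H]
\caption{A list for a network with $k$ loops}
\label{alg:loops}
\begin{algorithmic}
\STATE \textit{For $i=0,\dots,k$, let $\sigma_i$ be an optimal single crew sequence for the network $G_i$. Merge these $k+1$ sequences by Algorithm~\ref{alg:merge}.}
\end{algorithmic}
\end{algorithm}

Fix $m$, and let $U^*(t)$ be the unserved weight at time $t$ in an optimal $m$-crew schedule for $G$. Let $U_i(t)=w\{v:X_v(\sigma_i)>mt\}$. This is the unserved weight when one crew follows $\sigma_i$ at speed $m$.

As time passes, the optimal schedule can complete longer and longer lines. We therefore compare it with a different $\sigma_i$ in each time window. The next proposition shows that $\sigma_i$, although optimized over the whole horizon, is also good within a window. Its proof splices two schedules and averages over the splicing point, an idea from bicriteria scheduling \cite{steinwein,aslam}.

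\begin{proposition}\label{prop:window}
Let $0<a<\tau$ and $i=i(\tau)$. Then
\[
\int_a^\tau U_i(t)\,dt\le\int_0^\tau\min\Bigl\{1,\frac ta\Bigr\}U^*(t)\,dt+\tau U^*(\tau).
\]
\end{proposition}

\begin{proof}
Fix $u\in(0,a)$ and give one crew of speed $m$ the following plan. The crew idles whenever the plan asks for work that is already done.
\begin{enumerate}
\item During $[0,u]$, follow $\sigma_i$.
\item During $[u,u+\tau]$, repair the lines that the optimal $m$-crew schedule completes by time $\tau$, in order of completion.
\item From time $u+\tau$, follow $\sigma_i$ again from its beginning.
\end{enumerate}
The lines of step 2 belong to $G_i$ by Proposition~\ref{prop:bridge}. A line that the optimal schedule completes at time $t\le\tau$ is complete in the plan by time $u+t$. So the unserved weight of the plan is at most $\min\{U_i(u),U^*(t)\}$ at time $u+t$ for $t\le\tau$. It is at most $\min\{U^*(\tau),U_i(t)\}$ at time $u+\tau+t$.

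Interruptions and idling do not help a single crew, because repairing the lines in order of completion delays none of them. The optimality of $\sigma_i$ in $G_i$ therefore gives
\[
\int_0^\infty U_i\le\int_0^uU_i+\Bigl(uU_i(u)+\int_u^\tau U^*\Bigr)+\Bigl(\tau U^*(\tau)+\int_\tau^\infty U_i\Bigr),
\]
that is,
\begin{equation}
\int_u^\tau U_i-uU_i(u)\le\int_u^\tau U^*+\tau U^*(\tau).
\label{eq:splice}
\end{equation}
Now average eqn.~\eqref{eq:splice} over $u$ uniform on $(0,a)$. For any integrable $\phi$, the average of $\int_u^\tau\phi$ is $\int_0^\tau\min\{1,t/a\}\phi(t)\,dt$. The average of $uU_i(u)$ is $\int_0^a(t/a)U_i(t)\,dt$. Hence the left side averages to exactly $\int_a^\tau U_i$, and the right side to the stated bound.
\end{proof}

To control the boundary terms, we place the windows on a randomly shifted geometric grid, as in work on minimum latency \cite{goemans,sitters}.

\begin{theorem}\label{thm:loops}
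For every $m\ge1$ and every real $Q>1$, the list $\pi$ of Algorithm~\ref{alg:loops} satisfies
\[
H^m(\pi)\le H^{\infty,*}+(k+1+Q)\Bigl(1+\frac2{\ln Q}\Bigr)H^{m,*}.
\]
In particular, $\Gamma\le k+O(k/\ln k)$ for $k\ge2$.
\end{theorem}

\begin{proof}
Let $\xi$ be uniform on $[0,1)$ and let $\mathcal A=\{Q^{r+\xi}:r\in\mathbb Z\}$. The grid is used only in the analysis. For measurable $\phi\ge0$,
\begin{equation}
\mathbb E\sum_{a\in\mathcal A}\phi(a)=\frac1{\ln Q}\int_0^\infty\phi(a)\,\frac{da}a .
\label{eq:grid}
\end{equation}
Let $E_v$ be the energization times when $m$ crews follow $\pi$. Take $a\in\mathcal A$, $t\in[a,Qa)$ and $i=i(Qa)$. If $X_v(\sigma_i)\le mt$, then a prefix of $\sigma_i$ with total repair time at most $mt$ contains a simple path from $s$ to $v$. Its lines start by time $(k+1)t$ by Proposition~\ref{prop:merge}. Each takes at most $Qt+b_v$ by Proposition~\ref{prop:bridge}. Thus
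\[
w\{v:E_v-b_v>(k+1+Q)t\}\le U_i(t).
\]
Integrating over $t$ and applying Proposition~\ref{prop:window} to each window, we obtain
\begin{equation}
\frac{H^m(\pi)-H^{\infty,*}}{k+1+Q}\le\sum_{a\in\mathcal A}\int_0^{Qa}\min\Bigl\{1,\frac ta\Bigr\}U^*(t)\,dt+\sum_{a\in\mathcal A}aU^*(a).
\label{eq:sum}
\end{equation}
For a fixed $t$, exactly one grid point satisfies $a\le t<Qa$. So the coefficient of $U^*(t)$ in the first sum is $1+\sum_{a\in\mathcal A,\,a>t}t/a$. By eqn.~\eqref{eq:grid}, this has expectation $1+1/\ln Q$, and the second sum has expectation $H^{m,*}/\ln Q$. Taking expectations in eqn.~\eqref{eq:sum} proves the first claim. For the second, take $Q=\sqrt k$ and use eqn.~\eqref{eq:inf}.
\end{proof}

\subsection{The price of a fixed list}

\begin{theorem}\label{thm:main}
For $D\ge16$, let $\Gamma(k,D)$ be the supremum of the price over instances with at most $k$ loops and $\min\{M,\Delta\}\le D$. Let $\mu=\min\{k,\ln D/\ln\ln D\}$. Then
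\[
\Gamma(k,D)=(1+o(1))\,\mu\qquad\text{as }\mu\to\infty.
\]
The lower bound holds even if $n$, $M$ and $\Delta$ must all be at most $D$. If $k$ is unrestricted, it also holds for the expected harm of randomized lists.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:loops} gives $\Gamma(k,D)\le(1+o(1))k$. For fixed $\varepsilon>0$, apply Theorem~\ref{thm:range} with $q=\lceil(1+\varepsilon)\ln D/\ln\ln D\rceil$. Then $D^{1/q}\le(\ln D)^{1/(1+\varepsilon)}=o(q)$. Since $\varepsilon$ is arbitrary, the upper bound follows.

For the lower bound, fix $g$ and $c$ and use the construction of Theorem~\ref{thm:lower} with $q=\lfloor\mu\rfloor$. Once $\ln\ln D\ge8cg^2$, we have $R=8qcg^2\le\ln D$ and hence $R^q\le D$. With $c=1$, the instance has $q-1\le k$ loops and price at least $q/(1+5/g)$. With $c=g$, every randomized list has ratio at least $q/((1+1/g)(1+5/g))$ for some crew count. Both claims follow because $g$ is arbitrary.
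\end{proof}

\section{A polynomial time dispatch rule}

The lists of Section 3 are built from exact solutions of hard single crew problems. We now give up a constant factor to obtain a polynomial running time. In this section, repair times and weights are integers, and $P=\sum_lp_l$. We use the following result, which builds on \cite{garg,johnson}.

\begin{lemma}[{\cite[Lemma 4]{griesbach}}]\label{lem:quota}
Given a connected rooted graph with nonnegative edge lengths, integer node weights and a quota between $0$ and the total weight, one can compute in polynomial time a tree that contains the root, has weight at least the quota, and is at most twice as long as the shortest such tree.
\end{lemma}

Given a threshold $\tau$ and a budget $V$, apply Lemma~\ref{lem:quota} to $G_{i(\tau)}$ with the repair times as lengths. By bisection, find an integer quota $z$ for which the returned tree has length at most $2V$, while either $z=W$ or the tree returned for $z+1$ is longer than $2V$. Call the tree for $z$ $\mathrm{Tree}(\tau,V)$. It weighs at least as much as every tree in $G_{i(\tau)}$ that contains $s$ and has length at most $V$.

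The algorithm concatenates such trees under doubling budgets, following \cite{blum}. It uses several thresholds for each budget, chosen in one of three ways:
\begin{itemize}
\item[(a)] $\mathcal T(V)=\{0,p_{f_1},\dots,p_{f_k}\}$, in which case we set $q=k+1$ and $K=1$;
\item[(b)] $\mathcal T(V)=\{V/K^r:0\le r<q\}$, where $K=\lceil M^{1/q}\rceil$;
\item[(c)] $\mathcal T(V)=\{p_{\min}K^r:1\le r\le q\}$, where $K=\lceil\Delta^{1/q}\rceil$.
\end{itemize}

\begin{algorithm}[H]
\caption{A polynomial time list for meshed networks}
\label{alg:poly}
\begin{algorithmic}
\STATE \textit{Let $V$ run through $1,2,4,\dots$, up to the first power of two that is at least $MP$. For each $V$ and each $\tau\in\mathcal T(V)$, append the lines of $\mathrm{Tree}(\tau,V)$ that are not yet listed. Finally, append all remaining lines.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
Suppose that one crew is present at time $0$, at most $M-1$ others arrive at arbitrary times, and no crew leaves. Let $H^*$ be the least harm achievable when the arrival times are known. The list of Algorithm~\ref{alg:poly} has harm at most $(8q+2K+1)H^*$. Hence, if $\min\{M,\Delta\}\le D$ and $D\ge16$, a list with ratio $O(\min\{k+1,\ln D/\ln\ln D\})$ for all arrival patterns can be computed in polynomial time.
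\end{theorem}

\begin{proof}
Let $U^*(t)$ be the unserved weight in an optimal schedule, and let $E_v$ be the energization times under the list. We show that
\begin{equation}
w\{v:E_v-b_v>(8q+2K)t\}\le U^*(t)\qquad\text{for all }t>0.
\label{eq:traj}
\end{equation}
For $t<p_{\min}$ the right side is $W$. For $t>P$ the left side is $0$, since a list schedule ends by time $P$. So assume $p_{\min}\le t\le P$.

Let $A(t)=\sum_j\max\{0,t-r_j\}$ be the crew time available up to $t$, where the $r_j$ are the arrival times. Then $t\le A(t)\le Mt$ and $A(8qt)\ge8qA(t)$. Let $V$ be the power of two with $A(t)\le V<2A(t)$.

There is a threshold $\tau\in\mathcal T(V)$ such that $\tau\le2Kt$ and $G_{i(\tau)}$ contains all lines with $p_l\le t$. In case (a), take the largest threshold that is at most $t$. In case (b), take the smallest that is at least $t$, noting that $V\ge t$ and $V/K^{q-1}\le2Kt$. In case (c), take the smallest that is at least $\min\{t,p_{\max}\}$.

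The nodes that the optimal schedule energizes by time $t$ are spanned by a tree in $G_{i(\tau)}$ of length at most $A(t)\le V$. So the nodes outside $\mathrm{Tree}(\tau,V)$ weigh at most $U^*(t)$. The lines listed for budgets up to $V$ have total repair time at most $4qV\le A(8qt)$, so they all start by time $8qt$. By Proposition~\ref{prop:bridge}, each node $v$ of $\mathrm{Tree}(\tau,V)$ is energized by time $8qt+2Kt+b_v$. This proves eqn.~\eqref{eq:traj}.

Integrating over $t$ and using $H^{\infty,*}\le H^*$ gives the bound. For the last claim, take the best of (a), (b) and (c), with $q=\lceil2\ln D/\ln\ln D\rceil$ in (b) and (c).
\end{proof}

If it is known that exactly $m$ crews are present from the start, the single threshold $\tau=V/m$ lies in $[t,2t]$. The same proof then applies with $q=K=1$ and gives a polynomial time $11$-approximation on any network.

\section{Radial networks}

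Now let $G$ be a tree. As in \cite{tan}, we identify each line $j$ with its downstream node and write $i\preceq j$ if $i$ lies on the path from $s$ to $j$. Then $E_j$ is the latest completion time of a line $i\preceq j$, and $b_j=\max_{i\preceq j}p_i$. By eqn.~\eqref{eq:start}, an optimal single crew sequence $\pi_\rho$ satisfies
\begin{equation}
H^m(\pi_\rho)\le H^{1,*}/m+H^{\infty,*}\le2H^{m,*}.
\label{eq:rho}
\end{equation}

\subsection{Comparison with the conversion algorithm}

It is noted in \cite{tan2} that the bound for the conversion algorithm is tight if ties are broken badly. The next example shows that no tie-breaking rule gives a uniform bound below $2$. It also limits what other lists can achieve.

\begin{proposition}\label{prop:radial}
For every $\varepsilon>0$, there is a radial instance on which every optimal single crew sequence has ratio above $2-\varepsilon$ for some crew count. There is also a radial instance with price above $(1+\sqrt3)/2-\varepsilon$.
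\end{proposition}

\begin{proof}
Let all repair times be $1$. Join $s$ to a load of weight $\alpha$ by one line $l$, and to a load of weight $1$ by a path of $M$ lines. If $l$ is not last in the list, $M$ crews incur harm $2+\alpha$, whereas $1+2\alpha$ is achievable. If $l$ is last, one crew incurs harm $M+\alpha(M+1)$, whereas $M+1+\alpha$ is achievable.

For $\alpha=2/M$, no optimal single crew sequence has $l$ last, and the first ratio tends to $2$ as $M\to\infty$. For $\alpha=(\sqrt3-1)/2$, the first ratio equals $(1+\sqrt3)/2$ and the second tends to the same value.
\end{proof}

\subsection{An improved list and an approximation bound}

Let $\eta=0.004$. If $\pi_\rho$ has ratio at most $2-\eta$ for every $m$, we keep it. Otherwise, fix a crew count $m_0$ at which its ratio exceeds $2-\eta$, and write
\[
H_0=H^{m_0,*},\qquad F=H^{1,*}/m_0,\qquad B=H^{\infty,*}.
\]
We have $F,B\le H_0$, and $F+B>(2-\eta)H_0$ by eqn.~\eqref{eq:rho}. Hence
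\begin{equation}
\min\{F,B\}>(1-\eta)H_0 .
\label{eq:tight}
\end{equation}
In particular $H_0<1.0041B$. Let $m_1$ be the smallest crew count with $H^{m_1,*}\le1.03B$. Let $e_j$ and $e'_j$ be the energization times in optimal schedules for $m_0$ and $m_1$ crews, and let $d_j=\max\{e_j,e'_j\}$. Since $e_j,e'_j\ge b_j$,
\begin{equation}
\sum_jw_j(d_j-b_j)\le(H_0-B)+(H^{m_1,*}-B)\le0.0341B .
\label{eq:dev}
\end{equation}
We order the lines by $e_j$, but move certain long repairs forward.

\begin{algorithm}[H]
\caption{A list for radial networks, given an offset $\xi\in[0,1)$}
\label{alg:radial}
\begin{algorithmic}
\STATE \textit{Let $t_j$ be the smallest number of the form $(8/3)^{r+\xi}$, $r\in\mathbb Z$, that is at least $d_j$. Call line $j$ promoted if $p_j>\frac34t_j$. Give a promoted line the key $\frac38t_j$, and any other line the key $e_j$. List the lines by increasing key, with promoted lines last among equal keys.}
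\end{algorithmic}
\end{algorithm}

Define $V(u)=\frac1{m_0}\sum_{i:\,e_i\le u}p_i$, so that $V(u)\le u$, and let $x_j=6e_j-5V(e_j)\ge e_j$. One crew that repairs the lines in order of $e_j$ energizes $j$ by time $m_0V(e_j)$. So $\sum_jw_jV(e_j)\ge F$, and eqn.~\eqref{eq:tight} gives
\begin{equation}
\sum_jw_jx_j\le6H_0-5F\le(1+5\eta)H_0\le1.0241\min\{F,B\}.
\label{eq:x}
\end{equation}

\begin{proposition}\label{prop:fluid}
When $m$ crews follow the list of Algorithm~\ref{alg:radial}, every line $i\preceq j$ starts by time $(m_0/m)\,x_j$.
\end{proposition}

\begin{proof}
Let $u=e_j$. A promoted line $i$ has key $\frac38t_i<p_i\le e_i$. So every line $i\preceq j$ has key at most $e_i\le u$. By eqn.~\eqref{eq:start}, it is enough to show that the lines with key at most $u$ have total repair time at most $m_0x_j$.

The lines $h$ with $e_h\le u$ contribute $m_0V(u)$. Any other line $h$ with key at most $u$ is promoted and has $u\ge\frac38t_h$. The optimal $m_0$-crew schedule completes $h$ by time $t_h$, so the work left on $h$ at time $u$ is at most $\frac58t_h<\frac56p_h$. That schedule has therefore done at least a sixth of each such line by time $u$, using at most $m_0(u-V(u))$ units of work. The total is at most $m_0V(u)+6m_0(u-V(u))=m_0x_j$.
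\end{proof}

\begin{proposition}\label{prop:gain}
Let $m\ge m_1$ and $z=\max\{1,m_0/m\}$. When $m$ crews follow the list of Algorithm~\ref{alg:radial},
\[
E_j\le zx_j+\min\bigl\{b_j,\tfrac34t_j\bigr\}\qquad\text{for every }j.
\]
\end{proposition}

\begin{proof}
Let $t=t_j$ and $i\preceq j$. If $p_i\le\frac34t$, Proposition~\ref{prop:fluid} shows that $i$ finishes by the stated time. Otherwise $\frac34t<p_i\le d_i\le d_j\le t$. Then $b_j>\frac34t$, $t_i=t$, and $i$ is promoted with key $u=\frac38t$.

The promoted lines with key $u$ form a consecutive block of the list. Each is longer than $\frac34t$ and is complete by time $t$ in the optimal $m_1$-crew schedule. No two of them share a crew in that schedule, so the block has at most $m_1\le m$ lines.

Every line $h$ before the block has $e_h\le u$. This is clear if $h$ is not promoted. If it is promoted, then $t_h<t$, and so $e_h\le t_h\le\frac38t$. These lines thus have total repair time at most $m_0u$, and none is longer than $u$. By eqn.~\eqref{eq:start}, they all finish by time $zu+u\le\frac34zt$. Since the block has at most $m$ lines, all of its lines have started by then. Hence $i$ finishes by time
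\[
\tfrac34zt+b_j\le zb_j+\tfrac34t\le zx_j+\tfrac34t ,
\]
where the first inequality is $(z-1)(b_j-\frac34t)\ge0$.
\end{proof}

\begin{theorem}\label{thm:radial}
Every radial network has a list $\pi$ with $H^m(\pi)\le1.996\,H^{m,*}$ for all $m\ge1$.
\end{theorem}

\begin{proof}
We may assume that $\pi_\rho$ is not such a list, so that Algorithm~\ref{alg:radial} is defined. Choose $\xi$ uniformly at random. Then $t_j$ has density $1/(t\ln\frac83)\ge1/t$ on $[d_j,\frac83d_j)$. Write $y^+=\max\{y,0\}$. The function $(b_j-\frac34t)^+/t$ is at most $\frac14$ for $t\ge b_j$ and vanishes for $t\ge\frac43b_j$. Therefore
\[
\mathbb E\bigl(b_j-\tfrac34t_j\bigr)^+\ge\int_{d_j}^\infty\bigl(b_j-\tfrac34t\bigr)^+\frac{dt}t\ge\Bigl(\ln\frac43-\frac14\Bigr)b_j-\frac{d_j-b_j}4 .
\]
We have $\ln\frac43-\frac14>0.0376$. By eqn.~\eqref{eq:dev}, the weighted sum of the right sides exceeds $0.029B$. So some offset $\xi$ satisfies
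\begin{equation}
\sum_jw_j\min\bigl\{b_j,\tfrac34t_j\bigr\}\le0.971B .
\label{eq:offset}
\end{equation}
Let $\pi$ be the list for this offset, which does not depend on $m$.

If $m<m_1$, then $B<H^{m,*}/1.03$. Proposition~\ref{prop:fluid} and eqn.~\eqref{eq:x} give
\[
H^m(\pi)\le1.0241\,\frac{H^{1,*}}m+B\le\Bigl(1.0241+\frac1{1.03}\Bigr)H^{m,*}<1.996\,H^{m,*}.
\]
If $m\ge m_1$, then Proposition~\ref{prop:gain} and eqns.~\eqref{eq:x} and \eqref{eq:offset} give
\[
H^m(\pi)\le1.0241\max\Bigl\{B,\frac{H^{1,*}}m\Bigr\}+0.971B<1.996\,H^{m,*}.\qedhere
\]
\end{proof}

\section{Conclusion}

We determined, up to lower order terms, the worst-case cost of ranking repairs before the number of crews is known. With $k$ loops it lies between $k+1$ and $k+O(k/\ln k)$. With at most $M$ crews and no limit on the loops, it is $(1+o(1))\ln M/\ln\ln M$. The loss arises because a loop offers a choice between one long repair and many short ones, and the better choice depends on the workforce. Consequently, no crew-independent importance measure has a constant guarantee in meshed networks, as the $\rho$-factors do in radial ones. Recomputing the list once the workforce is known restores a constant guarantee in polynomial time.

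Several questions remain. Theorems~\ref{thm:range}, \ref{thm:loops} and \ref{thm:radial} are existence results, since their lists are built from optimal schedules, and Algorithm~\ref{alg:poly} matches them only up to a constant factor. Our bounds are not tight for a fixed small number of loops. In particular, the worst-case price of radial networks is only known to lie between $1.366$ and $1.996$. Finally, all results here concern the worst case, and the price on real feeders has yet to be measured.

\end{document}
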